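\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hs}{\mathcal{H}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Failure of the Legendre Condition for Fractional Multiple Integrals:\\
Copositivity and Critical Orders of the Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For functionals of one independent variable with a Caputo derivative of order
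$0<\alpha<1$ and a Riemann--Liouville cost of order $\beta>0$, the Legendre
condition is necessary for a minimum with fixed ends. We show that this does not
extend to scalar problems on a cube of dimension $d\ge2$: for all such $\alpha$
and $\beta$, some indefinite quadratic Lagrangian with constant coefficients has
a unique global minimizer. Away from the final faces of the cube we find the best
possible pointwise condition on the Hessian. For $\alpha\le1/2$ it is
copositivity. For $d=2$ the same condition is best possible on a final side, or
at the final corner, if and only if $\beta$ is at least a corresponding critical
order. Both critical orders equal $1$ when $\alpha\ge1/2$. When $\alpha<1/2$ they
are two different numbers in $(\alpha,1)$, determined by a quotient of Gamma
functions. Partial results are given on the final faces for $d\ge3$.
\end{abstract}

\section{Introduction}

Legendre's condition of 1786 is the oldest second-order test in the calculus of
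variations. It says that along a minimizer the Hessian $L_{yy}$ of the Lagrangian
with respect to the derivative is positive semidefinite. Classically it holds in
two situations: for vector functions of one variable, and for scalar functions of
several variables. Only for vector functions of several variables must it be
weakened to the Legendre--Hadamard condition (see, e.g., \cite{VH}).

The first situation is well understood in the fractional calculus of variations.
A fractional Legendre condition was stated in \cite{LT}. Bourdin and Ferreira
\cite{BF} found a gap in the earlier proofs. They established the condition by
Ekeland's principle, for a Caputo derivative of order $\alpha$ and a cost given
by a Riemann--Liouville integral of order $\beta$. Yusubov, Yusubov and Mahmudov
\cite{YYM} then showed that an explicit variation is enough, even under final
constraints; see also \cite{YYM2}. Their Legendre condition is the same for all
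$0<\alpha\le1$ and $\beta>0$, while their Euler--Lagrange equation changes form
at $\beta=\alpha$.

Less is known in the second situation. For double integrals with $\beta=\alpha$,
first-order conditions were derived in \cite{AMT,OT}, and sufficiency under
convexity in \cite{OT}. We know of no second-order necessary condition for such
problems. For the Riesz fractional gradient, weak lower semicontinuity is
equivalent, under growth assumptions, to ordinary quasiconvexity \cite{KS}. For
scalar functions this is convexity, so one might expect the Legendre condition
to survive.

The paper \cite{YYM} thus suggests two questions. Does its Legendre theorem
extend to scalar multiple integrals, as the classical theorem does? And can the
relation between $\alpha$ and $\beta$ affect the condition on $L_{yy}$? We answer
the first question negatively and the second affirmatively. We minimize
\[
J(x)=\int_{[0,1]^d}\prod_{j=1}^d(1-t_j)^{\beta-1}\,
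L\bigl(t,x,{}^cD^\alpha_{t_1}x,\dots,{}^cD^\alpha_{t_d}x\bigr)\,dt ,
\qquad d\ge2,\quad 0<\alpha<1,\quad\beta>0,
\]
over scalar functions prescribed on the whole boundary. A condition on $L_{yy}$
is called \emph{exact} at a point if it describes precisely the matrices that
occur there along weak local minimizers. Our results are as follows.

\begin{enumerate}
\item[(i)] For all $\alpha,\beta,d$ as above, the Legendre condition can fail at
every point of the closed cube along a unique global minimizer
(Theorem~\ref{th:fail}).

\item[(ii)] Along every weak local minimizer, $P=L_{yy}$ satisfies
\begin{equation}\label{eq:K}
\sum_{j,l=1}^dP_{jl}\Bigl(\cos^2\frac{\pi\alpha}2\,|r_j||r_l|
+\sin^2\frac{\pi\alpha}2\,r_jr_l\Bigr)\ge0\qquad\text{for all }r\in\R^d .
\end{equation}
This is exact away from the final faces $t_j=1$ (Theorem~\ref{th:int}). For
$\alpha\le1/2$ it is copositivity. For $d\ge10$ it has no semidefinite
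representation (Corollary~\ref{cor:hard}).

\item[(iii)] For $d=2$, condition \eqref{eq:K} is exact at the final corner
$(1,1)$ if and only if $\beta\ge\beta_2(\alpha)$. It is exact at the other points
of the final sides if and only if $\beta\ge\beta_1(\alpha)$
(Theorem~\ref{th:bd}). Here $\beta_1=\beta_2=1$ for $\alpha\ge1/2$. For
$\alpha<1/2$ we have $\alpha<\beta_1<\beta_2<1$, and $\beta_1$, $\beta_2$ are the
values of $\beta$ at which
\begin{equation}\label{eq:theta}
\theta(\beta)=\sup_{u>0}|\arg m(u)|,\qquad
m(u)=\frac{\Gamma\bigl(\frac{\beta+\alpha}2+iu\bigr)}
{\Gamma\bigl(\frac{\beta-\alpha}2+iu\bigr)},
\end{equation}
equals $\pi(1-\alpha)/2$ and $\pi/4$, respectively. For $\alpha\le1/2$ the same
criteria hold in every dimension, at points with exactly one or exactly two
coordinates equal to $1$.
\end{enumerate}

The variation in \cite{YYM} rests on the fact that, in one variable, the Caputo
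derivative can be chosen freely up to one linear condition. In several variables
the partial derivatives are linked. An oscillation of frequency $\xi$ produces
the vector $((i\xi_1)^\alpha,\dots,(i\xi_d)^\alpha)$. For $\alpha=1$ every real
vector is a complex multiple of such a vector. For $\alpha<1$ no real vector with
entries of both signs is.

Testing with oscillations, and proving the converse by Plancherel's theorem, is
the classical method of Hadamard and Van Hove \cite{VH}. Concentrating variations
at a boundary point is familiar from elasticity \cite{BM}, where it gives new
conditions on the free part of the boundary. Here new conditions appear although
the boundary values are fixed. The value $\theta(1)=\pi\alpha/2$ is the known
sector angle of a fractional power \cite{Ka}. For $\beta<1$, the multiplier bound
in Lemma~\ref{lem:weighted} can also be deduced from the weighted Marcinkiewicz
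theorem \cite{Ku}; we give a direct proof.

Section~2 fixes the notation. Section~3 studies the cone \eqref{eq:K}, the angle
\eqref{eq:theta} and two weighted inequalities. Section~4 contains the main
theorems and examples.

\section{Notation and facts from fractional calculus}

Throughout, $0<\alpha<1$, $\beta>0$, $d\ge2$, $\Omega=[0,1]^d$, and
\[
\omega=\frac{\pi\alpha}2,\qquad \gamma=\max\{0,-\cos\pi\alpha\}<1,\qquad
v(t)=(1-t)^{\beta-1},\qquad w(t)=v(t_1)\cdots v(t_d).
\]
Arguments and powers take their principal values. We write $\|\cdot\|$ for the
norm of $L^2(\Omega,w\,dt)$, or of $L^2((0,1),v\,dt)$ for functions of one
variable. For a real symmetric matrix $P$, its operator norm is $|P|$, and for a
complex vector $z$ we put
\[
P[z]=\sum_{j,l}P_{jl}z_j\bar z_l=P[\re z]+P[\im z].
\]

\begin{definition}
Let $(I_j^\alpha\psi)(t)=\Gamma(\alpha)^{-1}\int_0^{t_j}s^{\alpha-1}\psi(t-se_j)\,ds$.
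The space $C^\alpha(\Omega)$ consists of the continuous real functions $x$ such
that, for each $j$,
\[
x=x|_{t_j=0}+I_j^\alpha\psi_j\qquad\text{with }\psi_j\in C(\Omega).
\]
The function $D_jx=\psi_j$ is the partial Caputo derivative of order $\alpha$,
and $Dx=(D_1x,\dots,D_dx)$. The norm is $\max|x|+\max|Dx|$. The functions that
vanish on $\partial\Omega$ form the subspace $C^\alpha_0(\Omega)$.
\end{definition}

These are the spaces of \cite{YYM}, taken in each variable. Let
$\T=C_c^\infty((0,\infty)^d)$, with complex values allowed. For $h\in\T$,
extended by zero, the Caputo derivative is given on all of $\R^d$ by the
following formulas (see \cite{SKM}):
\begin{equation}\label{eq:March}
D_jh(t)=\frac1{\Gamma(1-\alpha)}\int_0^\infty\frac{\partial_jh(t-se_j)}{s^{\alpha}}\,ds
=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty\frac{h(t)-h(t-se_j)}{s^{1+\alpha}}\,ds .
\end{equation}
It vanishes outside $(0,\infty)^d$. The operator $D$ is the Fourier multiplier
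with symbol $\zeta(\xi)=((i\xi_j)^\alpha)_j$. Put $r_j=|\xi_j|^\alpha\sgn\xi_j$,
and let $r_+,r_-\ge0$ be the positive and negative parts of the vector $r$. Then
\begin{equation}\label{eq:zeta}
\zeta(\xi)=e^{i\omega}r_++e^{-i\omega}r_-=\cos\omega\,(r_++r_-)+i\sin\omega\,r .
\end{equation}

\begin{lemma}\label{lem:approx}
For $h\in C_0^\alpha(\Omega)$ there are real $h_\varepsilon\in\T$ such that
$h_\varepsilon\to h$ and $Dh_\varepsilon\to Dh$ boundedly and almost everywhere
on $\Omega$.
\end{lemma}

\begin{proof}
Extend $h$ and $\psi_j=D_jh$ by zero. Let $h_\varepsilon=h*\eta_\varepsilon$,
where $\eta_\varepsilon$ is a mollifier supported in $(0,\varepsilon)^d$. Then
$h_\varepsilon\in\T$. Its values on $\Omega$ involve only the values of $h$ on
$(-\infty,1]^d$, so Fubini's theorem gives
$h_\varepsilon=I_j^\alpha(\psi_j*\eta_\varepsilon)$ on $\Omega$. Hence
$D_jh_\varepsilon=\psi_j*\eta_\varepsilon$ there.
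\end{proof}

\begin{lemma}\label{lem:wave}
Let $\phi\in\T$ and $\xi\in\R^d$. As $\lambda\to+\infty$, uniformly in $t$,
\[
D(e^{i\lambda\xi\cdot t}\phi)
=e^{i\lambda\xi\cdot t}\bigl(\lambda^\alpha\zeta(\xi)\phi+O(1)\bigr).
\]
In one variable we have, more precisely,
\[
D(e^{i\lambda t}\phi)=e^{i\lambda t}\lambda^\alpha e^{i\omega}
\bigl(\phi-i\alpha\lambda^{-1}\phi'+O(\lambda^{-2})\bigr).
\]
\end{lemma}

\begin{proof}
For all real $a,u$ we have $|(i(a+u))^\alpha-(ia)^\alpha|\le2|u|^\alpha$ and
$|(i(1+u))^\alpha-i^\alpha(1+\alpha u)|\le Cu^2$. Insert these bounds in the
Fourier inversion formula and use the rapid decay of $\hat\phi$.
\end{proof}

A real symmetric matrix $P$ is \emph{copositive} if $P[r]\ge0$ for all $r$ with
nonnegative entries. A \emph{spectrahedral shadow} is a linear projection of the
solution set of a linear matrix inequality. We use three known results.

\begin{proposition}\label{pr:cop}
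\leavevmode
\begin{enumerate}
\item[1)] {\rm\cite{Di}} A copositive matrix of size at most $4$ is the sum of a
positive semidefinite matrix and a symmetric matrix with nonnegative entries.
\item[2)] {\rm\cite{MK}} Deciding whether a rational matrix is copositive is
co-NP-complete.
\item[3)] {\rm\cite{BKT}} The copositive matrices of size $n\ge5$ do not form a
spectrahedral shadow.
\end{enumerate}
\end{proposition}

\section{The basic lemmas}

Let $K_\alpha$ be the cone of real symmetric $d\times d$ matrices satisfying
\eqref{eq:K}. By \eqref{eq:zeta}, $P\in K_\alpha$ if and only if
$P[\zeta(\xi)]\ge0$ for all $\xi\in\R^d$. Put
\[
E(a,b)=\gamma|a|^2+2\re(a\bar b)+\gamma|b|^2,\qquad a,b\in\mathbb C .
\]

\begin{lemma}\label{lem:cone}
\leavevmode
\begin{enumerate}
\item[1)] Every matrix in $K_\alpha$ is copositive. For $\alpha\le1/2$ the
converse holds.
\item[2)] For $d=2$, $P\in K_\alpha$ if and only if
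\begin{equation}\label{eq:K2}
P_{11},P_{22}\ge0,\qquad P_{12}\ge-\sqrt{P_{11}P_{22}},\qquad
\gamma P_{12}\le\sqrt{P_{11}P_{22}} .
\end{equation}
\item[3)] In the notation of \eqref{eq:zeta},
$E(\zeta_j,\zeta_l)\ge\gamma(r_j+r_l)^2$. Equality holds if $\alpha\ge1/2$ and
$r_jr_l\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:zeta},
\begin{align*}
P[\zeta]&=P[r_+]+P[r_-]+2\cos\pi\alpha\,\langle Pr_+,r_-\rangle\\
&=\cos\pi\alpha\,P[r_++r_-]+(1-\cos\pi\alpha)\bigl(P[r_+]+P[r_-]\bigr).
\end{align*}
Taking $r_-=0$ gives copositivity. The second line gives the converse when
$\cos\pi\alpha\ge0$. For $d=2$, copositivity amounts to the first two conditions
in \eqref{eq:K2}, and the vectors with $r_1r_2<0$ add the condition
$\cos\pi\alpha\,P_{12}\ge-\sqrt{P_{11}P_{22}}$. This proves 2). Part 3) holds
because $\re(\zeta_j\bar\zeta_l)$ equals $r_jr_l$ when $r_jr_l\ge0$, and
$-\cos\pi\alpha\,r_jr_l$ otherwise.
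\end{proof}

We turn to the function \eqref{eq:theta}. Write $p=(\beta+\alpha)/2$ and
$q=(\beta-\alpha)/2$.

\begin{lemma}\label{lem:theta}
\leavevmode
\begin{enumerate}
\item[1)] We have $\theta(\beta)\ge\omega$, and $|\arg m(u)|$ takes every value
in $(\omega,\theta(\beta))$ on $u>0$.
\item[2)] If $\beta\le\alpha$, then $\theta(\beta)\ge\pi/2$.
\item[3)] On $(\alpha,\infty)$ the function $\theta$ is convex and nonincreasing.
It equals $\omega$ for $\beta\ge1$, and
\begin{equation}\label{eq:arcsin}
\arcsin\frac\alpha\beta\le\theta(\beta)\le
\min\Bigl\{\frac\pi2,\ \omega+\arcsin\frac\alpha\beta\Bigr\},\qquad\beta>\alpha .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The function $m$ is continuous on $\R$ and has no zero with $u>0$. By Stirling's
formula, $m(u)\sim(iu)^\alpha$ as $|u|\to\infty$. This proves 1).

If $\beta<\alpha$, then $-1/2<q<0$ and $m(0)<0$. If $\beta=\alpha$, then
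$m(u)\sim i\Gamma(\alpha)u$ as $u\to0$. This proves 2).

For $\re z>0$, Euler's product for $\Gamma$ shows that a harmonic branch of the
argument of $\Gamma(z+\alpha)/\Gamma(z)$ is
\[
\varphi(z)=\sum_{n\ge0}\bigl(\arg(z+n)-\arg(z+n+\alpha)\bigr).
\]
We have $\varphi(\bar z)=-\varphi(z)$. For $\im z>0$, comparison with the
telescoping series obtained for $\alpha=1$ gives $0<\varphi(z)<\arg z<\pi/2$.
Thus $\theta(\beta)=\sup_{\re z=q}\varphi(z)\le\pi/2$ for $\beta>\alpha$. The
three lines theorem, applied to a holomorphic function of modulus $e^\varphi$,
shows that $\theta$ is convex on $(\alpha,\infty)$. Being bounded, it is
nonincreasing.

For $\beta=1$, the reflection formula shows that $m(u)$ is a positive multiple of
$1/\cos(\omega+i\pi u)$. Hence $\arg m(u)=\arctan(\tan\omega\tanh\pi u)$ and
$\theta(1)=\omega$. By 1) and monotonicity, $\theta=\omega$ on $[1,\infty)$.

Finally, let $z=q+iu$ with $u>0$. The term $n=0$ of the series has maximum
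$\arcsin(\alpha/\beta)$, attained at $u=\sqrt{pq}$. The other terms add up to
$\varphi(z+1)$, which lies between $0$ and $\theta(\beta+2)=\omega$. This gives
\eqref{eq:arcsin}.
\end{proof}

By the lemma, $\theta$ takes each value in $(\omega,\pi/2)$ exactly once, at a
point of $(\alpha,1)$.

\begin{definition}\label{def:crit}
For $\alpha<1/2$, the \emph{critical orders} $\alpha<\beta_1<\beta_2<1$ are
defined by
\[
\theta(\beta_1)=\frac\pi2-\omega,\qquad \theta(\beta_2)=\frac\pi4 .
\]
For $\alpha\ge1/2$ we put $\beta_1=\beta_2=1$.
\end{definition}

For a complex function $g\in C_c^\infty(0,\infty)$ put
\[
a(g)=\int_0^1v\,Dg\,\bar g\,dt,\qquad
\rho(g)=\frac{a(g)}{\|g\|\,\|Dg\|},
\]
the latter when $g\not\equiv0$ on $(0,1)$.

\begin{lemma}\label{lem:mellin}
\leavevmode
\begin{enumerate}
\item[1)] If $\beta>\alpha$, then $a(g)$ lies in the closed sector
$|\arg z|\le\theta(\beta)$ for all $g\in C_c^\infty(0,\infty)$.
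\item[2)] For every $\beta>0$, each number in $(\omega,\theta(\beta))$ is a limit
of numbers $\arg a(g)$ with $g\in C_c^\infty(0,1)$ and $a(g)\ne0$.
\item[3)] If $\phi\in C_c^\infty(0,1)$ is real and $\|\phi\|=1$, then as
$\lambda\to+\infty$,
\[
\rho(e^{i\lambda t}\phi)=e^{i\omega}\Bigl(1+\frac{i\delta}\lambda+O(\lambda^{-2})\Bigr),
\qquad \delta=\frac{\alpha(1-\beta)}2\int_0^1(1-t)^{\beta-2}\phi^2\,dt .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $s>0$ put $G(s)=g(1-s)$ and $U(s)=(Dg)(1-s)$. Both functions are bounded and
vanish for $s\ge1$. By \eqref{eq:March},
\[
U(s)=-\frac1{\Gamma(1-\alpha)}\int_s^\infty(\sigma-s)^{-\alpha}G'(\sigma)\,d\sigma .
\]
Let $\widetilde G(z)=\int_0^\infty s^{z-1}G(s)\,ds$ denote the Mellin transform.
Assume that $\beta>\alpha$ or that $g\in C_c^\infty(0,1)$. For $\re z=p$,
Fubini's theorem and an integration by parts give
\[
\widetilde U(z)=-\frac{\Gamma(z)}{\Gamma(z+1-\alpha)}
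\int_0^\infty\sigma^{z-\alpha}G'(\sigma)\,d\sigma
=\frac{\Gamma(z)}{\Gamma(z-\alpha)}\,\widetilde G(z-\alpha).
\]
The functions $s^pU$ and $s^qG$ belong to $L^2(ds/s)$, and $p+q=\beta$,
$p-\alpha=q$. By Parseval's formula,
\begin{equation}\label{eq:mellin}
a(g)=\frac1{2\pi}\int_{\R}m(u)\,|\widetilde G(q+iu)|^2\,du .
\end{equation}
For $\beta>\alpha$ the sector in 1) is convex and contains all values of $m$.
This proves 1).

For 2), fix $u_0>0$ and a nonzero $\psi\in C_c^\infty(-\infty,0)$, and take
$G(s)=s^{-q-iu_0}\psi(R^{-1}\log s)$. Then $g\in C_c^\infty(0,1)$, and
\eqref{eq:mellin} gives
\[
\frac{a(g)}R=\frac1{2\pi}\int_\R m(u_0-\eta/R)\,|\hat\psi(\eta)|^2\,d\eta
\longrightarrow m(u_0)\int_\R|\psi|^2\qquad(R\to\infty).
\]
It remains to use Lemma~\ref{lem:theta}, part 1), and
$a(\bar g)=\overline{a(g)}$.

For 3), let $g=e^{i\lambda t}\phi$. Since $\phi$ is real, Lemma~\ref{lem:wave}
gives $\|Dg\|=\lambda^\alpha(1+O(\lambda^{-2}))$ and
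\[
a(g)=\lambda^\alpha e^{i\omega}
\Bigl(1-\frac{i\alpha}\lambda\int_0^1v\phi\phi'\,dt+O(\lambda^{-2})\Bigr).
\]
An integration by parts completes the proof.
\end{proof}

The last two lemmas bound the angle between $D_1h$ and $D_2h$.

\begin{lemma}\label{lem:product}
Let $d=2$ and $\theta(\beta)\le\pi/4$. Then
$\re\int_\Omega w\,D_1h\,\overline{D_2h}\,dt\ge0$ for all $h\in\T$.
\end{lemma}

\begin{proof}
The hypothesis implies $\beta>\alpha$. Separating real and imaginary parts, we
may assume that $h$ is real. By approximation in $C^1$, we may also assume that
$h=\sum_{n=1}^Nf_n(t_1)g_n(t_2)$ with real $f_n,g_n\in C_c^\infty(0,\infty)$. The
integral then equals $\tr(A_1A_2)$, where
\[
(A_1)_{nl}=\int_0^1v\,Df_n\,f_l\,dt,\qquad (A_2)_{nl}=\int_0^1v\,Dg_n\,g_l\,dt .
\]
Write $A_j=X_j+iY_j$ with Hermitian $X_j,Y_j$. Apply Lemma~\ref{lem:mellin},
part 1), to complex combinations of the $f_n$ and of the $g_n$. It shows that the
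four matrices $X_j\pm Y_j$ are positive semidefinite. Therefore
\[
2\re\tr(A_1A_2)=\tr\bigl((X_1+Y_1)(X_2-Y_2)\bigr)
+\tr\bigl((X_1-Y_1)(X_2+Y_2)\bigr)\ge0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:weighted}
Let $d=2$. There is $\gamma_0=\gamma_0(\alpha,\beta)\in[0,1)$ such that
\begin{equation}\label{eq:angle}
\int_\Omega w\,D_1h\,D_2h\,dt\ge-\gamma_0\|D_1h\|\,\|D_2h\|
\qquad\text{for all real }h\in\T .
\end{equation}
For $\beta\ge1$ one can take $\gamma_0=\gamma$.
\end{lemma}

\begin{proof}
Put $\kappa_0=\sqrt{(1+\gamma)/(1-\gamma)}$. We find
$\kappa=\kappa(\alpha,\beta)\ge1$, equal to $\kappa_0$ for $\beta\ge1$, such that
\begin{equation}\label{eq:kappa}
\|\mu D_1h-D_2h\|\le\kappa\,\|\mu D_1h+D_2h\|\qquad\text{for all }\mu>0 .
\end{equation}
Squaring and optimizing in $\mu$ then gives \eqref{eq:angle} with
$\gamma_0=(\kappa^2-1)/(\kappa^2+1)$.

On $\Pi=\{z\in\mathbb C^2:\re z_1>0,\ \re z_2>0\}$ consider
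\[
M(z)=\frac{\mu z_1^\alpha-z_2^\alpha}{\mu z_1^\alpha+z_2^\alpha}.
\]
The arguments of $\mu z_1^\alpha$ and $z_2^\alpha$ differ by less than
$\pi\alpha$. Hence $M$ is holomorphic and $E(\mu z_1^\alpha,z_2^\alpha)\ge0$,
which is equivalent to $|M|\le\kappa_0$. Moreover,
\[
z_1\partial_1M=-z_2\partial_2M=\frac\alpha2(1-M^2),\qquad
z_1z_2\,\partial_1\partial_2M=\frac{\alpha^2}2M(1-M^2),
\]
so these functions are bounded by a constant depending only on $\alpha$.

Let $f\in L^2(\R_+^2)$ have Laplace transform $F=\mathcal Lf$. By the
Paley--Wiener theorem \cite[Ch.~III]{SW}, $\mathcal L$ is a multiple of an
isometry from $L^2(\R_+^2)$ onto the Hardy space $H^2(\Pi)$. So
$MF=\mathcal L(Tf)$, where the operator $T$ has norm at most $\kappa_0$ on
$L^2(\R_+^2)$. Put
\[
U_\pm(s)=(\mu D_1h\pm D_2h)(1-s_1,1-s_2)
=\int_{\R^2}e^{-i\xi\cdot s}\bigl(\mu(i\xi_1)^\alpha\pm(i\xi_2)^\alpha\bigr)
e^{i(\xi_1+\xi_2)}\hat h(\xi)\,\frac{d\xi}{4\pi^2}.
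\]
These functions vanish on $\R_+^2\setminus\Omega$. By Parseval's formula,
\begin{equation}\label{eq:dual}
\int_{\R_+^2}f\,U_-\,ds=\int_{\R_+^2}(Tf)\,U_+\,ds .
\end{equation}
For $\beta=1$ this proves \eqref{eq:kappa} with $\kappa=\kappa_0$.

Let $\beta>1$. Translating $h$, we obtain the unweighted inequality on each
rectangle $[0,b_1]\times[0,b_2]\subset\Omega$. Square it and integrate against
$(\beta-1)^2(1-b_1)^{\beta-2}(1-b_2)^{\beta-2}\,db$. This gives
\eqref{eq:kappa} with $\kappa=\kappa_0$.

Let $\beta<1$, and put $\|f\|_*^2=\int_{\R_+^2}|f|^2(s_1s_2)^{1-\beta}\,ds$. By
\eqref{eq:dual} and duality, it suffices to prove $\|Tf\|_*\le\kappa\|f\|_*$ for
$f\in C_c((0,\infty)^2)$. For any $g\in L^2(\R_+^2)$, Plancherel's theorem in
$\im z$, followed by integration in $\re z$, gives
\begin{equation}\label{eq:berg}
\int_\Pi|\mathcal L(s_1s_2g)(z)|^2(\re z_1\re z_2)^\beta\,dV(z)=c_\beta\|g\|_*^2,
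\qquad 0<c_\beta<\infty .
\end{equation}
Let $H_jf$ be the average of $f$ over $(0,s_j)$ in the $j$th variable. Hardy's
inequality states that $\|H_jf\|_*\le(2/\beta)\|f\|_*$. By the Leibniz rule and
the bounds on $M$,
\[
|\mathcal L(s_1s_2Tf)|=|\partial_1\partial_2(MF)|\le C_\alpha\Bigl(
|\partial_1\partial_2F|+\Bigl|\frac{\partial_2F}{z_1}\Bigr|
+\Bigl|\frac{\partial_1F}{z_2}\Bigr|+\Bigl|\frac F{z_1z_2}\Bigr|\Bigr).
\]
The four terms on the right are $|\mathcal L(s_1s_2g)|$ for $g=f$, $H_1f$, $H_2f$
and $H_1H_2f$. Hence \eqref{eq:berg} yields
$\|Tf\|_*\le C_\alpha(1+2/\beta)^2\|f\|_*$.
\end{proof}

\section{Conditions of Legendre type for fractional multiple integrals}

\subsection{The problem with fixed boundary values}

Given $x_b\in C^\alpha(\Omega)$, consider the problem
\[
(\mathrm P)\qquad J(x)=\int_\Omega w(t)\,L(t,x(t),Dx(t))\,dt\to\min,\qquad
x-x_b\in C_0^\alpha(\Omega).
\]
The Lagrangian $L(t,x,y)$ and its first and second derivatives in $(x,y)$ are
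assumed continuous on $\Omega\times\R\times\R^d$.

\begin{definition}
A \emph{weak local minimizer} $x^0$ is a local minimizer of (P) in the norm of
$C^\alpha(\Omega)$. For $\tau\in\Omega$, let $\Hs(\tau)$ be the set of all
matrices $L_{yy}(\tau,x^0(\tau),Dx^0(\tau))$, where $L$ and $x_b$ are arbitrary
and $x^0$ is a weak local minimizer.
\end{definition}

Thus membership in $\Hs(\tau)$ is the strongest necessary condition that involves
only the value of $L_{yy}$ at $\tau$. Let $P(t)$, $Q(t)$, $R(t)$ be the values of
$L_{yy}$, $L_{xy}$, $L_{xx}$ along a weak local minimizer. Adding the second
variations in the directions $\re h$ and $\im h$, we obtain
\begin{equation}\label{eq:second}
\int_\Omega w\bigl(P(t)[Dh]+2\re(\bar h\,Q(t)\cdot Dh)+R(t)|h|^2\bigr)\,dt\ge0
\end{equation}
for all complex $h\in C_c^\infty((0,1)^d)$.

\begin{theorem}\label{th:fail}
Let $0<\alpha<1$, $\beta>0$ and $d\ge2$. There is $c>1$ such that $x^0=0$ is the
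unique global minimizer of {\rm(P)} with $x_b=0$ and $L=|y|^2+2cy_1y_2$. The
matrix $L_{yy}$ has the negative eigenvalue $2(1-c)$ at every point of $\Omega$.
\end{theorem}

\begin{proof}
Choose $c>1$ with $c\gamma_0<1$. Apply Lemma~\ref{lem:weighted} in $(t_1,t_2)$
and integrate in the remaining variables. For real $h\in\T$ this gives
\[
J(h)\ge(1-c\gamma_0)\int_\Omega w|Dh|^2\,dt .
\]
By Lemma~\ref{lem:approx} the same holds on $C_0^\alpha(\Omega)$, where $Dh=0$
implies $h=0$.
\end{proof}

\subsection{The exact condition away from the final faces}

From now on, $k$ is the number of coordinates of $\tau$ that equal $1$. We order
the variables so that $\tau_1=\dots=\tau_k=1$. We write $t=(t',t'')$ with
$t'\in\R^k$, $t''\in\R^{d-k}$, and split the weight accordingly as
$w(t)=w_1(t')w_2(t'')$. The next lemma turns an inequality with constant
coefficients into an example.

\begin{lemma}\label{lem:real}
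Suppose that the constant symmetric matrix $P$ satisfies
\begin{equation}\label{eq:model}
\int_{[0,1]^k\times\R^{d-k}}w_1(t')\,P[Dh]\,dt\ge0\qquad\text{for all real }h\in\T .
\end{equation}
Then there is a $C^\infty$ Lagrangian, quadratic in $(x,y)$, with
$L_{yy}(\tau)=P$, for which $x^0=0$ is the unique global minimizer of {\rm(P)}
with $x_b=0$. In particular, $P\in\Hs(\tau)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:approx}, it suffices to find such an $L$ with
$J(h)\ge\|h\|^2$ for real $h\in\T$. If $k=d$, take $L=\frac12P[y]+x^2$.

Let $k<d$. Choose $\max_{j>k}\tau_j<b<c<1$, and put $V_b=[0,b]^{d-k}$,
$V_c=[0,c]^{d-k}$. Take $\chi\in C_c^\infty((-\infty,c)^{d-k})$ with
$0\le\chi\le1$ and $\chi=1$ on $V_b$, and regard it as a function of $t$. By
\eqref{eq:March}, $D(\chi h)=\chi Dh+Z$, where $Z_j=0$ for $j\le k$ and
\[
Z_j(t)=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty
\frac{\chi(t)-\chi(t-se_j)}{s^{1+\alpha}}\,h(t-se_j)\,ds,\qquad j>k .
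\]
The integrand vanishes if $t''\in V_b$. It also vanishes unless
$(t-se_j)''\in V_c$. Since $|\chi(t)-\chi(t-se_j)|\le C\min\{s,1\}$, Minkowski's
inequality gives, for each $t'$,
\[
\int_{\R^{d-k}}|Z|^2\,dt''\le C\int_{V_c}h^2\,dt'' .
\]
As $Z=0$ for $t''\in V_b$ and $\chi Dh=0$ for $t''\notin V_c$, we also have
\[
P[D(\chi h)]\le\chi^2P[Dh]+|P|\,\mathbf 1_{V_c\setminus V_b}(t'')\,|Dh|^2+2|P|\,|Z|^2 .
\]
Take a smooth function $\sigma(t'')\ge0$ with $\sigma(\tau'')=0$ and $\sigma=1$
on $V_c\setminus V_b$. The weight $w_2$ is bounded below on $V_c$. Hence
\eqref{eq:model}, applied to $\chi h$, gives a constant $N$ independent of $h$
such that
\[
\int_\Omega w\Bigl(\frac{\chi^2}{w_2}P[Dh]+N\sigma|Dh|^2+Nh^2\Bigr)dt\ge0 .
\]
The required Lagrangian is
\[
L=\frac{w_2(\tau'')}2\Bigl(\frac{\chi^2}{w_2}P[y]+N\sigma|y|^2+Nx^2\Bigr)+x^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:int}
Let $0<\alpha<1$, $\beta>0$ and $d\ge2$. Then $\Hs(\tau)\subset K_\alpha$ for all
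$\tau\in\Omega$, and $\Hs(\tau)=K_\alpha$ for $\tau\in[0,1)^d$. For
$\alpha\le1/2$ the exact condition on $[0,1)^d$ is therefore copositivity of
$L_{yy}$.
\end{theorem}

\begin{proof}
Put $h=e^{i\lambda\xi\cdot t}\phi$ in \eqref{eq:second}, with real
$\phi\in C_c^\infty((0,1)^d)$. Divide by $\lambda^{2\alpha}$ and let
$\lambda\to\infty$. Since $w$ is integrable, Lemma~\ref{lem:wave} gives
$\int_\Omega w\phi^2P(t)[\zeta(\xi)]\,dt\ge0$. As $\phi$ and $\xi$ are arbitrary
and $P(\cdot)$ is continuous, $P(\tau)\in K_\alpha$ for all $\tau\in\Omega$.

Conversely, let $k=0$ and $P\in K_\alpha$. By Plancherel's theorem,
\[
\int_{\R^d}P[Dh]\,dt=(2\pi)^{-d}\int_{\R^d}P[\zeta(\xi)]\,|\hat h(\xi)|^2\,d\xi\ge0 ,
\]
so Lemma~\ref{lem:real} applies. The last assertion follows from
Lemma~\ref{lem:cone}.
\end{proof}

The Legendre condition is one linear matrix inequality, and can be tested in
polynomial time. Its replacement is harder in both respects.

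\begin{corollary}\label{cor:hard}
The cone $K_\alpha$ is not a spectrahedral shadow if $\alpha\le1/2$ and $d\ge5$,
or if $1/2<\alpha<1$ and $d\ge10$. If $\alpha\le1/2$ or $\cos\pi\alpha$ is
rational, then deciding whether a rational matrix of arbitrary size belongs to
$K_\alpha$ is co-NP-hard.
\end{corollary}

\begin{proof}
For $\alpha\le1/2$, combine Lemma~\ref{lem:cone} and Proposition~\ref{pr:cop}.
Let $\alpha>1/2$, so that $\gamma>0$, and let $d\ge2n$. For a symmetric
$n\times n$ matrix $C$ and $N\in\R$, define
\[
P_{C,N}[y]=\gamma\,C\bigl[(y_j+y_{n+j})_{j\le n}\bigr]+N\sum_{j\le n}E(y_j,y_{n+j}).
\]
Suppose $P_{C,N}\in K_\alpha$. In \eqref{eq:zeta} take $r_j=-r_{n+j}=b_j\ge0$.
The terms with $E$ vanish by Lemma~\ref{lem:cone}, and we get
$4\gamma\cos^2\omega\,C[b]\ge0$. So $C$ is copositive.

Conversely, let $C$ be copositive and $N\ge|C|$. The vector
$(\zeta_j+\zeta_{n+j})_j$ has nonnegative real part, and its imaginary part is
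$\sin\omega\,(r_j+r_{n+j})_j$. By Lemma~\ref{lem:cone},
\[
P_{C,N}[\zeta]\ge\gamma(N-|C|)\sum_{j\le n}(r_j+r_{n+j})^2\ge0 .
\]
Thus the copositive cone is a projection of a linear preimage of $K_\alpha$. Both
operations preserve spectrahedral shadows, so the case $n=5$ proves the first
claim. For rational $\gamma$, the choice $N=\sum_{j,l}|C_{jl}|$ gives a
polynomial reduction, which proves the second.
\end{proof}

\subsection{The final faces and the critical orders}

\begin{theorem}\label{th:bd}
Let $0<\alpha<1$, $\beta>0$ and $d\ge2$. Suppose that exactly the first $k\ge1$
coordinates of $\tau\in\Omega$ equal $1$. Put $\beta_*=\beta_1$ if $k=1$, and
$\beta_*=\beta_2$ if $k\ge2$.
\begin{enumerate}
\item[1)] If $\beta<\beta_*$, there is $\gamma'>\gamma$ such that every
$P\in\Hs(\tau)$ satisfies
\begin{equation}\label{eq:extra}
\gamma'P_{12}\le\sqrt{P_{11}P_{22}} .
\end{equation}
In particular, $\Hs(\tau)\ne K_\alpha$.
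\item[2)] If $\beta\ge\beta_*$, then $\Hs(\tau)=K_\alpha$ in each of the
following cases: $d=2$; $\alpha\le1/2$ and $k\le2$; $\alpha\le1/2$ and $d\le4$.
\item[3)] If $\alpha>1/2$, $d\ge3$ and $\beta>1$, then $\Hs(\tau)\ne K_\alpha$.
\end{enumerate}
Hence, in the three cases listed in {\rm2)}, condition \eqref{eq:K} is exact at
$\tau$ if and only if $\beta\ge\beta_*$.
\end{theorem}

\begin{proof}
We first concentrate \eqref{eq:second} at the final faces. Let
$g\in C_c^\infty(0,1)$ be nonzero. For $0<\varepsilon<1$ put
$g_\varepsilon(t)=g(1-(1-t)/\varepsilon)$. Then
$Dg_\varepsilon=\varepsilon^{-\alpha}(Dg)_\varepsilon$, and both $g_\varepsilon$
and $Dg_\varepsilon$ vanish for $t\le1-\varepsilon$. Take
\[
h=g_\varepsilon(t_1)\,e^{i(\xi_2t_2+\dots+\xi_dt_d)/\varepsilon}\,\phi(t_2,\dots,t_d),
\qquad\phi\in C_c^\infty((0,1)^{d-1}).
\]
Multiply \eqref{eq:second} by $\varepsilon^{2\alpha-\beta}$, rescale $t_1$, and
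let $\varepsilon\to0$. The strip $t_1\ge1-\varepsilon$ has $w$-measure
$O(\varepsilon^\beta)$. So the terms with $Q$ and $R$, and the error in
Lemma~\ref{lem:wave}, contribute $O(\varepsilon^\alpha)$. Since $\phi$ is
arbitrary and $P(\cdot)$ is continuous, the matrix $P=P(\tau)$ satisfies
\begin{equation}\label{eq:face}
\int_0^1v\,P\bigl[(Dg,\zeta_2g,\dots,\zeta_dg)\bigr]\,dt\ge0,\qquad
\zeta_j=(i\xi_j)^\alpha .
\end{equation}
For $\zeta_2=\nu e^{-i\omega}$ with $\nu>0$, and $\zeta_j=0$ for $j>2$, this reads
\[
P_{11}\|Dg\|^2+2\nu P_{12}\re\bigl(e^{i\omega}a(g)\bigr)+\nu^2P_{22}\|g\|^2\ge0 .
\]
Optimizing in $\nu$, we obtain
\begin{equation}\label{eq:side}
-\re\bigl(e^{i\omega}\rho(g)\bigr)\,P_{12}\le\sqrt{P_{11}P_{22}} .
\end{equation}

If $k\ge2$, we also take
$h=g_\varepsilon(t_1)\,\overline{g_{\nu\varepsilon}(t_2)}\,\phi(t_3,\dots,t_d)$,
omitting $\phi$ when $d=2$. Now $h$ and $D_jh$, $j\ge3$, stay bounded. We
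multiply \eqref{eq:second} by $\varepsilon^{2\alpha-2\beta}$ and find in the same
way
\[
(P_{11}+\nu^{-2\alpha}P_{22})\|g\|^2\|Dg\|^2
+2\nu^{-\alpha}P_{12}\re\bigl(a(g)^2\bigr)\ge0 .
\]
Optimizing in $\nu$ gives
\begin{equation}\label{eq:corner}
-\re\bigl(\rho(g)^2\bigr)\,P_{12}\le\sqrt{P_{11}P_{22}} .
\end{equation}

\textbf{Proof of 1).} Let $\alpha<1/2$ and $k=1$. Then
$\theta(\beta)>\pi/2-\omega>\omega$. Lemma~\ref{lem:mellin}, part 2), provides
$g$ with $\pi/2-\omega<\arg a(g)<\pi/2$. For this $g$, inequality
\eqref{eq:side} is \eqref{eq:extra} with $\gamma'>0=\gamma$.

Let $\alpha<1/2$ and $k\ge2$. Then $\theta(\beta)>\pi/4>\omega$. We choose $g$
with $\pi/4<\arg a(g)<\pi/2$ and use \eqref{eq:corner}.

Let $\alpha\ge1/2$. Then $\beta<1$, so $\delta>0$ in Lemma~\ref{lem:mellin},
part 3). For the function $g=e^{i\lambda t}\phi$ considered there and large
$\lambda$,
\[
-\re\bigl(e^{i\omega}\rho(g)\bigr)
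=\gamma+\frac{\delta\sin\pi\alpha}\lambda+O(\lambda^{-2})>\gamma ,
\]
and we use \eqref{eq:side}.

In all cases the matrix of the form $E(y_1,y_2)$ on $\R^d$ lies in $K_\alpha$, by
Lemma~\ref{lem:cone}, and violates \eqref{eq:extra}.

\textbf{Proof of 2).} Let $P\in K_\alpha$. Suppose first that $d=2$ and
$\alpha>1/2$, so that $\beta\ge1$. If $P_{12}\le0$, then $P$ is positive
semidefinite by \eqref{eq:K2}. If $P_{12}>0$, then Lemma~\ref{lem:weighted} and
\eqref{eq:K2} give, for real $h\in\T$,
\[
\int_\Omega wP[Dh]\,dt\ge P_{11}\|D_1h\|^2-2\gamma P_{12}\|D_1h\|\,\|D_2h\|
+P_{22}\|D_2h\|^2\ge0 .
\]
In both cases Lemma~\ref{lem:approx} shows that $0$ is the unique global
minimizer for $L=\frac12P[y]+x^2$ and $x_b=0$.

Suppose now that $\alpha\le1/2$. Then $P$ is copositive, $\beta>\alpha$ and
$\theta(\beta)+\omega\le\pi/2$. If $k\ge2$, we also have
$\theta(\beta)\le\pi/4$. We verify \eqref{eq:model}. Take the Fourier transform
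of $h$ in $t''$, fix the frequency, and call the resulting function $u(t')$; if
$k=d$, let $u=h$. By \eqref{eq:zeta}, the transform of $Dh$ equals $BU$, where
\[
U=(D_1u,\dots,D_ku,\ e^{i\omega}u,\ e^{-i\omega}u)
\]
and $B$ is a $d\times(k+2)$ matrix with nonnegative entries, independent of $t'$.
By Plancherel's theorem it suffices to show that
\begin{equation}\label{eq:gram}
\int_{[0,1]^k}w_1P[BU]\,dt'=\tr(B^{\mathsf T}PBX)\ge0,\qquad
X_{jl}=\re\int_{[0,1]^k}w_1U_j\overline{U_l}\,dt' .
\end{equation}
The matrix $X$ is positive semidefinite. Its off-diagonal entries are
nonnegative:
\begin{itemize}
\item for the pair $e^{i\omega}u$, $e^{-i\omega}u$, because $\cos\pi\alpha\ge0$;
\item for the pairs $D_ju$, $e^{\pm i\omega}u$, by Lemma~\ref{lem:mellin},
part 1), in the variable $t_j$, because $\theta(\beta)+\omega\le\pi/2$;
\item for the pairs $D_ju$, $D_lu$, by Lemma~\ref{lem:product} in the variables
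$t_j,t_l$.
\end{itemize}
If $k\le2$, apply Proposition~\ref{pr:cop}, part 1), to the copositive matrix
$B^{\mathsf T}PB$. If $d\le4$, apply it to $P$. In either case $B^{\mathsf T}PB$
is a positive semidefinite matrix plus a matrix with nonnegative entries, and
\eqref{eq:gram} follows. Lemma~\ref{lem:real} now gives $P\in\Hs(\tau)$.

\textbf{Proof of 3).} Here $\delta<0$ in Lemma~\ref{lem:mellin}, part 3). For
$g=e^{i\lambda t}\phi$ and large $\lambda$,
\[
\re\rho(g)=\cos\omega-\frac{\delta\sin\omega}\lambda+O(\lambda^{-2})>\cos\omega .
\]
Fix such a $g$, and choose $c$ with $1/\re\rho(g)<c<1/\cos\omega$. Define $P$ by
\[
P[y]=y_1^2-2cy_1(y_2+y_3)+(y_2+y_3)^2+NE(y_2,y_3),\qquad y\in\R^d,\quad N>0 .
\]
In the notation of \eqref{eq:zeta}, put $z=\zeta_2+\zeta_3$. Then
$\re(\zeta_1\bar z)\le|r_1|(\cos\omega\,|z|+|\im z|)$, and
$E(\zeta_2,\zeta_3)\ge\gamma(\im z)^2$ by Lemma~\ref{lem:cone}. Therefore
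\[
P[\zeta]\ge(1-c^2\cos^2\omega)r_1^2-2c|r_1|\,|\im z|+N\gamma(\im z)^2 ,
\]
and $P\in K_\alpha$ for large $N$. If $P$ belonged to $\Hs(\tau)$, we could use
\eqref{eq:face} with $\zeta_2=\bar\zeta_3=\nu e^{i\omega}/(2\cos\omega)$. The
term with $E$ vanishes, and we would get
\[
\|Dg\|^2-2c\nu\re a(g)+\nu^2\|g\|^2\ge0\qquad\text{for all }\nu>0 .
\]
This means $c\re\rho(g)\le1$, contrary to the choice of $c$.
\end{proof}

\begin{example}
Let $d=2$, take zero boundary values, and consider
\[
J(x)=\int_0^1\!\!\int_0^1(1-t_1)^{\beta-1}(1-t_2)^{\beta-1}\,D_1x\,D_2x\,dt_1\,dt_2 .
\]
Then $x=0$ is a minimizer if and only if $\alpha\le1/2$ and $\beta\ge\beta_2$.
Indeed, Theorem~\ref{th:int} and \eqref{eq:K2} exclude $\alpha>1/2$, and
\eqref{eq:extra} at the corner excludes $\beta<\beta_2$. In the remaining range
$J\ge0$ by Lemmas~\ref{lem:product} and~\ref{lem:approx}.
\end{example}

\begin{example}
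Let $d=2$, $\alpha=2/3$ and $L=y_1^2+2cy_1y_2+y_2^2$, again with zero boundary
values. Here $\gamma=1/2$. For $\beta\ge1$, Theorem~\ref{th:int} and
Lemma~\ref{lem:weighted} show that $x=0$ is a minimizer exactly when
$-1\le c\le2$. The Legendre condition would require $|c|\le1$. For each
$\beta<1$, the value $c=2$ is excluded by \eqref{eq:extra}.
\end{example}

\begin{remark}
For $\alpha<1/2$, inequality \eqref{eq:arcsin} gives
\[
\frac\alpha{\cos(\pi\alpha/2)}\le\beta_1\le\frac\alpha{\cos\pi\alpha},\qquad
\sqrt2\,\alpha\le\beta_2\le\frac\alpha{\sin(\pi/4-\pi\alpha/2)} .
\]
Thus $\beta_1\sim\alpha$ and $\beta_2\sim\sqrt2\,\alpha$ as $\alpha\to0$. Since
$\beta_1>\alpha$ for every $0<\alpha<1$, the additional condition
\eqref{eq:extra} is present on the final faces throughout the range
$\beta\le\alpha$ singled out in \cite{YYM}.
\end{remark}

\section{Conclusion}

For $0<\alpha<1$, the Legendre theorem of \cite{BF,YYM} does not extend to two or
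more independent variables, whatever the order $\beta$ of the cost. Away from the
final faces its exact replacement is \eqref{eq:K}, which does not involve
$\beta$. On the final faces $\beta$ does matter, and for $d=2$ we have found all
pairs $(\alpha,\beta)$ for which \eqref{eq:K} remains exact.

Two questions are left open. For $d=2$ and $\beta<\beta_*$, the best constant in
\eqref{eq:extra} lies strictly between $\gamma$ and $1$, by
Theorems~\ref{th:bd} and~\ref{th:fail}, but we have not computed it. For $d\ge3$,
Theorem~\ref{th:bd} does not decide exactness when $\alpha>1/2$ and $\beta=1$, or
when $\alpha\le1/2$, $d\ge5$, $k\ge3$ and $\beta\ge\beta_2$.

\end{document}
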